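\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\hx}{\widehat{\boldsymbol{x}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dd}{\,\mathrm{d}}
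\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\st}{st}

\begin{document}

\title{The Optimal Scaling Limit: Exact Lower Bounds for Online Regression with Subquadratic Memory, and Regularizers That Attain Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Mattingly and Lu showed that online regularized linear regression in dimension $n$ is described, as $n\to\infty$, by a nonlinear PDE. We determine how far its error can be lowered, whether by changing the regularizer or by replacing the algorithm. Suppose the target has i.i.d.\ entries from any prior with finite variance, and is observed through $tn$ Gaussian measurements with Gaussian noise of variance $\sigma^2>0$. Let $I(\gamma)$ and $\mmse(\gamma)$ be the mutual information and the minimum mean squared error of the associated scalar Gaussian channel. We prove that every one-pass algorithm with $o(n^2)$ bits of memory, whatever its running time, has asymptotic error at least $\mmse(\gamma)$, where $\sigma^2\gamma+2I(\gamma)=t$. We then construct time-varying separable regularizers with which the original recursion, at a constant learning rate, comes arbitrarily close to this bound throughout any given time interval. Regularized stochastic gradient descent is therefore asymptotically optimal among all learners with subquadratic memory. Unless the prior is Gaussian, convex regularizers stay a positive distance from the optimum, and so do uniformly weakly convex ones.
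\end{abstract}

\section{Introduction}

\subsection{Motivations}

A streaming estimator sees each measurement once, and must keep what it has learned in a state much smaller than the data. For high-dimensional linear regression the usual choice is stochastic gradient descent with a separable regularizer, whose state is a single vector. Wang, Mattingly and Lu \cite{WML} computed its learning curve exactly. They showed that the joint empirical measure of the estimate and the target converges to the solution of a PDE in which the regularizer appears as a drift.

An exact learning curve invites two questions. How low can the curve be pushed by a good choice of regularizer? Could a different algorithm, with comparable or even much larger memory, go lower still? At a fixed noise level and a fixed accuracy, online and offline methods alike use a number of samples proportional to the dimension. Both questions therefore concern constants, and they call for a lower bound that is as precise as the scaling limit itself. In this paper we prove such a bound and show that it is tight.

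\subsection{Two Classes of Online Learners}

The target $\vxi\in\R^n$ has i.i.d.\ entries $\xi^i$ drawn from a prior $\pi$ with finite and positive variance. The stream consists of the pairs $(\va_k,y_k)$, where
\begin{equation}\label{eq:model}
y_k=\tfrac1{\sqrt n}\va_k^T\vxi+w_k,\qquad k=0,1,2,\ldots
\end{equation}
The vectors $\va_k\sim\cN(0,I_n)$ and the noise terms $w_k\sim\cN(0,\sigma^2)$ are independent of each other and of $\vxi$. Both $\pi$ and $\sigma>0$ are known. The mean squared error (MSE) of an estimate $\vx$ is $\norm{\vx-\vxi}^2/n$.

\begin{example}[Regularized regression with a schedule]\label{ex:sgd}
The algorithm analyzed in \cite{WML} is
\begin{equation}\label{eq:alg}
\widetilde{\vx}_k=\vx_k+\tfrac{\tau}{\sqrt n}\big(y_k-\tfrac1{\sqrt n}\va_k^T\vx_k\big)\va_k,\qquad
\vx_{k+1}=\widetilde{\vx}_k-\tfrac1n\varphi(\widetilde{\vx}_k).
\end{equation}
Here $\varphi$ acts entrywise and is the derivative of the regularizer. We allow $\tau$ and $\varphi$ to depend on the rescaled time $t=k/n$, but not on $n$.

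A \emph{schedule} on $[0,T]$ consists of a bounded measurable learning rate $\tau_t\ge0$, a measurable function $\varphi_t(x)$, and a square-integrable initial value $X_0$ independent of $\xi$. We require $\varphi_t(0)$ and the Lipschitz constant of $\varphi_t$ to be bounded in $t$. The limiting PDE of \cite{WML} is the Fokker--Planck equation of
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=\big[\tau_t(\xi-X_t)-\varphi_t(X_t)\big]\dd t+\tau_t\sqrt{\sigma^2+e_t}\dd B_t,\qquad e_t=\EE(X_t-\xi)^2,
\end{equation}
where $\xi\sim\pi$ and $B$ is an independent Brownian motion. The coefficients are Lipschitz in the state and, for the quadratic Wasserstein distance, in the law of $(X_t,\xi)$. Equations of this kind have a unique strong solution \cite[Theorem 4.21]{CD}.
\end{example}

\begin{example}[An arbitrary learner with $S$ bits]\label{ex:mem}
An \emph{$S$-bit learner} has states $M_k\in\{0,1\}^S$, with $M_0$ fixed, and a random seed $\omega$ that is independent of the target and the stream. It updates by
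\[
M_{k+1}=\mathcal{A}_k(M_k,\va_k,y_k,\omega).
\]
After $N$ samples it outputs a vector $\vx\in\R^n$ that is a function of $(M_N,\omega)$. All these maps are arbitrary measurable functions. There is no limit on computation, and the seed does not count against the memory.
\end{example}

\subsection{Contributions and Paper Outline}

We show that one curve $e^*(t)$ governs both classes. No learner with $o(n^2)$ bits goes below it (Theorem~\ref{thm:mem}). The recursion \eqref{eq:alg} follows it to any prescribed accuracy under a suitable schedule (Theorem~\ref{thm:opt}). For every non-Gaussian prior, this requires regularizers whose nonconvexity is unbounded as the accuracy improves (Theorem~\ref{thm:convex}).

Section~\ref{sec:results} states these results and compares them with earlier work. Section~\ref{sec:ideas} explains the two main ideas informally. Section~\ref{sec:curve} derives $e^*(t)$ from the limiting equation by a short filtering argument. The lower bound for general learners is proved in Section~\ref{sec:general}, and the results on regularizers in Section~\ref{sec:reg}.

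\emph{Notation:} Logarithms are natural. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_{L^2}$ for the root mean square of a random variable, and $D(\cdot\,\Vert\,\cdot)$ for relative entropy. We often use the entropy inequality
\begin{equation}\label{eq:DV}
\EE_P f\le D(P\Vert Q)+\log\EE_Q e^{f}.
\end{equation}

\section{Summary of Main Results}\label{sec:results}

\subsection{The Optimal Curve: A Problem in 1-D}

Consider estimating a scalar $\xi\sim\pi$ from the process
\begin{equation}\label{eq:channel}
H_\gamma=\gamma\xi+W_\gamma,\qquad\gamma\ge0,
\end{equation}
where $W$ is an independent Brownian motion. Given the path up to $\gamma$, the posterior depends only on $h=H_\gamma$ and is proportional to $e^{h\xi-\gamma\xi^2/2}\pi(\mathrm{d}\xi)$. Let $\psi_\gamma(h)$ be its mean. For $\gamma>0$ this function is smooth in $(h,\gamma)$, and $\psi_\gamma'(h)>0$ is the posterior variance.

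The function $\mmse(\gamma)=\EE(\psi_\gamma(H_\gamma)-\xi)^2$ is continuous and strictly decreasing on $[0,\infty)$. It equals $2I'(\gamma)$, where $I(\gamma)$ is the mutual information between $\xi$ and $H_\gamma$ \cite{GSV,GWSV}. For a general loss $v$, the Bayes risk $\cR_v(\gamma)=\inf_f\EE\,v(f(H_\gamma),\xi)$ is nonincreasing in $\gamma$. We define
\begin{equation}\label{eq:curve}
\Theta(\gamma)=\int_0^\gamma\big(\sigma^2+\mmse(u)\big)\dd u=\sigma^2\gamma+2I(\gamma),\qquad
\gamma^*(t)=\Theta^{-1}(t),\qquad e^*(t)=\mmse(\gamma^*(t)).
\end{equation}

\subsection{The Lower Bound for Subquadratic Memory}

\begin{theorem}\label{thm:mem}
(a) Suppose that $\pi$ is supported in $[-R/2,R/2]$, and let $T>0$. There is a constant $C=C(R,\sigma,T)$ with the following property. For all $n$, all $N\le Tn$, all $S\ge n$ and every measurable loss $v:\R^2\to[0,1]$, the output of any $S$-bit learner after $N$ samples satisfies
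\begin{equation}\label{eq:main}
\EE\,\frac1n\sum_{i=1}^n v(x^i,\xi^i)\ \ge\ \cR_v\big(\gamma^*(N/n)\big)-C\Big(\frac S{n^2}\Big)^{1/6}.
\end{equation}
(b) Let $\pi$ be any prior with finite variance. If $N/n\to t$ and $S=o(n^2)$, then every sequence of $S$-bit learners satisfies
\[
\liminf_{n\to\infty}\ \tfrac1n\EE\norm{\vx-\vxi}^2\ \ge\ e^*(t).
\]
\end{theorem}

Part (a) is not restricted to squared error. For instance, it limits the trade-off between false positives and false negatives in support recovery.

\subsection{The Best Regularizer}

\begin{theorem}\label{thm:opt}
Every schedule satisfies $e_t\ge e^*(t)$. Conversely, for every $T>0$ and $\delta>0$ there is a schedule such that
\[
e_t\le e^*(t)+\delta\qquad\text{for all }t\le T.
\]
It has a constant learning rate, a deterministic initial value, and a function $\varphi_t(x)$ that is smooth in $x$ and piecewise constant in $t$. If $\pi$ has a finite fourth moment, the MSE of \eqref{eq:alg} under this schedule at step $\lfloor nt\rfloor$ converges in probability to $e_t$.
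\end{theorem}

\begin{remark}
Two runs of \eqref{eq:alg} on the same stream satisfy $\EE\norm{\vx_{k+1}-\vx_{k+1}'}^2\le(1+C/n)\EE\norm{\vx_k-\vx_k'}^2$. Rounding the iterates to $O(\log n)$ bits per entry therefore leaves the limit unchanged. Projecting the output onto a ball of radius $C\sqrt n$, with $C$ large, makes the upper bound hold in expectation too. Thus $e^*(t)$ is the exact optimal error for every memory size from $O(n\log n)$ to $o(n^2)$.
\end{remark}

Call a schedule \emph{$L$-weakly convex} if $x\mapsto\varphi_t(x)+Lx$ is nondecreasing for every $t$. The case $L=0$ is that of convex regularizers.

\begin{theorem}\label{thm:convex}
Fix $T>0$ and $L\ge0$. The infimum of $e_T$ over all $L$-weakly convex schedules equals $e^*(T)$ if and only if $\pi$ is Gaussian.
\end{theorem}

\begin{example}[Gaussian prior]
For $\pi=\cN(0,1)$ we have $\mmse(\gamma)=1/(1+\gamma)$. With subquadratic memory, the number of samples per unknown needed to reach an error $e\in(0,1)$ is exactly $\sigma^2(1/e-1)+\log(1/e)$.
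\end{example}

\begin{example}[Finite alphabets]\label{ex:finite}
If $\pi$ has finite support, then $I(\gamma)$ increases to the entropy $\mathrm{Ent}(\pi)$. For $t<2\,\mathrm{Ent}(\pi)$ we get $e^*(t)\ge\mmse(I^{-1}(t/2))>0$, however small the noise. For $t>2\,\mathrm{Ent}(\pi)$ we get $e^*(t)\to0$ as $\sigma\to0$. Accurate recovery at low noise thus costs two samples per nat.

For uniform $\pm1$ entries the threshold is $2\log2\approx1.39$ samples per unknown. By comparison, least squares has limiting error $\sigma^2/(t-1)$ for every $t>1$, and it can be run to any fixed accuracy from $O(n^2)$ stored bits. Hence $o(n^2)$ cannot be replaced by $O(n^2)$ in Theorem~\ref{thm:mem}(b). The hypothesis $\sigma>0$ is also needed, because one exact measurement almost surely identifies a vector over a finite alphabet.
\end{example}

\subsection{Connections to Prior Work}

The scaling limit of \cite{WML} has been followed by limit theorems for other losses, covariances and data distributions, and for several passes over the data \cite{BGJ,CWP,GJ,FW}. These results describe a given algorithm. The idea of optimizing an online rule through its limiting equations comes from statistical physics \cite{KC,SR}, where the quantities optimized are the learning rate and the weight given to each example.

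The curve $e^*(t)$ is not new. It is the learning curve of assumed density filtering \cite{Opper}, a method that maintains a factorized approximation to the posterior. Rossi, Kabashima and Inoue \cite{RKI} derived it for online compressed sensing by methods of statistical physics. Manoel, Krzakala, Tramel and Zdeborov\'a \cite{MKTZ} recovered it as the small-batch limit of streaming approximate message passing (AMP). What we add is that no learner with subquadratic memory can beat this curve, and that the one-vector recursion \eqref{eq:alg} can reach it.

Exact lower bounds were known for structured classes of offline methods. Celentano, Montanari and Wu \cite{CMW} proved that AMP is optimal among general first order methods. Celentano and Montanari \cite{CM} quantified the gap between AMP and convex penalties. The fixed point of AMP satisfies $\gamma(\sigma^2+\mmse(\gamma))=t$, so its error lies strictly below $e^*(t)$. Offline, a log-concave prior suffices for a convex penalty to match AMP. Theorem~\ref{thm:convex} shows that the corresponding online condition is much more restrictive.

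Lower bounds against arbitrary learners with limited memory include those of Raz for parities \cite{Raz}, Steinhardt and Duchi for sparse regression \cite{SD}, and Dudeja and Hsu for tensor PCA \cite{DH}. For nearly noiseless Gaussian regression, Sharan, Sidford and Valiant \cite{SSV} showed that subquadratic memory forces $\Omega(n\log\log(1/\varepsilon))$ samples at small error $\varepsilon$. A recent preprint \cite{OAI} obtains $\Omega(n\log(1/\varepsilon))$ in the noiseless case. These bounds hold up to constant factors, so they do not separate small from unlimited memory at fixed noise and accuracy. Theorem~\ref{thm:mem} gives the exact answer in that regime, for every product prior. It does not address errors that vanish with $n$.

Our proof borrows two tools. The first is Gaussian conditioning, as used in the analysis of AMP \cite{Bolt,BM}. The second is the use of high moments to control events of small probability, which is common in memory and communication lower bounds \cite{SSV,DH}.

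\section{Main Ideas and Insights}\label{sec:ideas}

This section is informal, and the proofs do not depend on it.

\subsection{What a Small Memory Can Retain}

Let $\hx$ be the current estimate. Put $\vz=\vxi-\hx$ and $V=\sigma^2+\norm{\vz}^2/n$. The residual $r=y-\va^T\hx/\sqrt n$ of a new sample is $\cN(0,V)$, and
\[
\va\mid r\ \sim\ \cN\Big(\frac{r\,\vz}{\sqrt n\,V},\ I_n-\frac{\vz\vz^T}{nV}\Big).
\]
The target enters in two places. Through the mean, the sample acts on each coordinate as a scalar Gaussian channel with signal-to-noise ratio about $1/(nV)$. Accumulating these contributions gives $\dot\gamma=1/(\sigma^2+\mmse(\gamma))$, which is \eqref{eq:curve}.

The rank-one dip in the covariance holds a comparable amount of information, and offline methods use it. That information, however, is spread over $n^2$ second moments. A learner that does not know the direction of its own error cannot tell which of them to keep. We will compare the true stream with a surrogate that has no dip, and show that a memory of $o(n^2)$ bits creates only $o(n)$ relative entropy between the two. This is too little to move an average over $n$ independent coordinates.

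\subsection{Two Roles for One Number}

To follow $e^*(t)$, each coordinate has to store the sufficient statistic $H$, and it has to present the posterior mean $\psi_\gamma(H)$ when the residual is computed. In \eqref{eq:alg} one number $X$ must do both. Since the learning rate is common to all coordinates, lossless storage asks for $X$ to be an affine function of $H$. But $\psi_\gamma$ is affine only for Gaussian priors.

We resolve this conflict with a staircase. Its treads have one small common slope, while its risers make it follow the graph of $\psi_\gamma$. A fixed staircase fails because coordinates get stuck at the risers. We therefore let the staircase travel at high speed, so that each coordinate spends almost all of its time on a tread. The regularizer supplies the force that moves the staircase.

\section{Derivation of the Optimal Curve from the Limiting Equation}\label{sec:curve}

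We first prove the lower bound in Theorem~\ref{thm:opt}. Fix a schedule and let $V_t=\sigma^2+e_t$, which is deterministic. Define
\[
\gamma_t=\int_0^t\frac{\mathrm{d}s}{V_s},\qquad H_{\gamma_t}=\int_0^t\frac{\xi\dd s+\sqrt{V_s}\dd B_s}{V_s}.
\]
The stochastic integral has quadratic variation $\gamma_t$, so $H$ is the process \eqref{eq:channel}. Equation \eqref{eq:sde} becomes
\begin{equation}\label{eq:filter}
\mathrm{d}X_t=-\big[\tau_tX_t+\varphi_t(X_t)\big]\dd t+\tau_tV_t\dd H_{\gamma_t}.
\end{equation}
Thus $X_t$ is a function of $X_0$ and of the path of $H$ up to $\gamma_t$. By the orthogonality property of conditional expectation,
\[
e_t=\mmse(\gamma_t)+d(\gamma_t),\qquad\text{where } d(\gamma_t)=\EE\big(X_t-\psi_{\gamma_t}(H_{\gamma_t})\big)^2.
\]
Integrating $\mathrm{d}t=V_t\dd\gamma_t$ gives
\begin{equation}\label{eq:budget}
t=\Theta(\gamma_t)+\int_0^{\gamma_t}d(u)\dd u.
\end{equation}
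Hence $\gamma_t\le\gamma^*(t)$, and $e_t\ge\mmse(\gamma_t)\ge e^*(t)$.

\section{The Lower Bound for General Learners}\label{sec:general}

In this section we prove Theorem~\ref{thm:mem}(a). Part (b) follows by truncating the prior, as shown in Appendix~\ref{app:unbounded}. Throughout, $C$ and $c$ denote positive constants that depend only on $(R,\sigma,T)$. By conditioning on the seed we may assume that the learner is deterministic.

\subsection{The Comparison with a Surrogate Stream}

Put $\epsilon=(S/n^2)^{1/3}$. We may assume that $\epsilon\le\min\{1,\sigma^2/(2R^2)\}$, since otherwise \eqref{eq:main} is trivial for large $C$. As $S\ge n$, we have $\epsilon^2n\ge1$. Cut the $N$ samples into consecutive blocks $b=0,\ldots,\ell-1$ of sizes $1\le m_b\le\epsilon n$, with $\ell\le C/\epsilon$. Define the deterministic numbers
\[
\gamma_0=0,\qquad \bar V_b=\sigma^2+\mmse(\gamma_b),\qquad s_b^2=\frac{m_b}{n\bar V_b},\qquad\gamma_{b+1}=\gamma_b+s_b^2 .
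\]
Since $\mmse$ is decreasing, $\Theta(\gamma_{b+1})-\Theta(\gamma_b)\le m_b/n$. Therefore
\begin{equation}\label{eq:euler}
\gamma_\ell\le\gamma^*(N/n).
\end{equation}

We introduce an observer who reads the stream alongside the learner. The observer keeps a vector $\vh_b\in\R^n$, with $\vh_0=0$, and the entrywise estimate $\hx_b=\psi_{\gamma_b}(\vh_b)$. Write $m=m_b$, and let $A\in\R^{m\times n}$ and $\vy\in\R^m$ be the data of block $b$. The observer computes
\[
\vr=\vy-\tfrac1{\sqrt n}A\hx_b,\qquad O_{\vr}A=\begin{bmatrix}\vg^T\\ U\end{bmatrix},\qquad
\vh_{b+1}=\vh_b+s_b\vg+s_b^2\hx_b .
\]
Here $O_{\vr}$ is an orthogonal matrix, chosen measurably, whose first row is $\vr^T/\norm{\vr}$. The matrix $U$ has $m-1$ rows. Given $\hx_b$, the triple $(\vr,\vg,U)$ determines $(A,\vy)$.

The \emph{transcript} starts empty and grows by
\[
\cT_{b+1}=(\cT_b,\vr,\vg,M),
\]
where $M$ is the learner's state at the end of the block. The matrix $U$ is recorded only through $M$. The transcript $\cT_b$ determines $\vh_b$, and $\cT_\ell$ determines the learner's output.

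Let $\PP$ be the true law. Set
\[
\vz=\vxi-\hx_b,\qquad V=\sigma^2+\frac{\norm{\vz}^2}n,\qquad
\Sigma_{\vz}=I_n-\frac{\vz\vz^T}{nV}=\Big(I_n+\frac{\vz\vz^T}{n\sigma^2}\Big)^{-1}.
\]
Both $V$ and $\bar V_b$ lie in $[\sigma^2,\sigma^2+R^2]$. Condition on $(\vxi,\cT_b)$. Regressing each row of $A$ on its residual gives $A=\vr\vz^T/(\sqrt nV)+\widetilde A$, where $\widetilde A$ is independent of $\vr$ and has i.i.d.\ $\cN(0,\Sigma_{\vz})$ rows. The law of $\widetilde A$ is invariant under rotations from the left. Hence, under $\PP$,
\begin{equation}\label{eq:P}
\vr\sim\cN(0,VI_m),\qquad \vg\mid\vr\sim\cN\Big(\frac{\norm{\vr}}{\sqrt nV}\,\vz,\ \Sigma_{\vz}\Big),\qquad U\text{ has i.i.d.\ }\cN(0,\Sigma_{\vz})\text{ rows},
\end{equation}
and $U$ is independent of $(\vr,\vg)$.

The \emph{surrogate law} $\QQ$ draws $\vxi$ from the same prior. Given $(\vxi,\cT_b)$, it draws independently
\begin{equation}\label{eq:Q}
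\vr\sim\cN(0,\bar V_bI_m),\qquad\vg\sim\cN(s_b\vz,I_n),\qquad U\text{ with i.i.d.\ }\cN(0,I_n)\text{ rows}.
\end{equation}
It then reconstructs $(A,\vy)$ and feeds the block to the learner.

Under $\QQ$, the increment $\vh_{b+1}-\vh_b$ is $s_b^2\vxi$ plus fresh $\cN(0,s_b^2I_n)$ noise. The only factor of the likelihood of block $b$ that depends on $\vxi$ is $\exp\big((\vh_{b+1}-\vh_b)^T\vxi-s_b^2\norm{\vxi}^2/2\big)$. This gives two properties of $\QQ$.
\begin{itemize}
\item[(Q1)] The pairs $(\xi^i,h_b^i)$, $i\le n$, are i.i.d.\ copies of $(\xi,H_{\gamma_b})$.
\item[(Q2)] The conditional law $\nu_b$ of $\vxi$ given $\cT_b$ is the product of the scalar posteriors given $H_{\gamma_b}=h^i_b$. Its mean is $\hx_b$.
\end{itemize}
Let $D_b$ be the relative entropy of the law of $(\vxi,\cT_b)$ under $\PP$ with respect to its law under $\QQ$.

\begin{proposition}\label{prop:KL}
For every $S$-bit learner, $D_\ell\le C\epsilon n$.
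\end{proposition}

We first show how the theorem follows from this estimate.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mem}(a)]
The entries of the output lie in a finite set $\mathcal X$. Let $\rho(h)=\min_{x\in\mathcal X}\EE[v(x,\xi)\mid H_{\gamma_\ell}=h]$, so that $\EE\rho(H_{\gamma_\ell})\ge\cR_v(\gamma_\ell)$. For $\lambda>0$ we have $e^{-\lambda v}\le1-\lambda v+\lambda^2/2$. Using (Q2) and then (Q1),
\[
\EE_\QQ\exp\Big(-\lambda\sum_iv(x^i,\xi^i)\Big)\le\EE_\QQ\prod_i\Big(1-\lambda\rho(h^i_\ell)+\frac{\lambda^2}2\Big)
\le\exp\Big(-n\lambda\cR_v(\gamma_\ell)+\frac{n\lambda^2}2\Big).
\]
By \eqref{eq:DV},
\[
\EE_\PP\,\frac1n\sum_iv(x^i,\xi^i)\ge\cR_v(\gamma_\ell)-\frac\lambda2-\frac{D_\ell}{\lambda n}.
\]
Take $\lambda=\sqrt\epsilon=(S/n^2)^{1/6}$, and apply Proposition~\ref{prop:KL} and \eqref{eq:euler}.
\end{IEEEproof}

The rest of the section proves Proposition~\ref{prop:KL}. The chain rule gives
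\begin{equation}\label{eq:chain}
D_{b+1}=D_b+\Delta_1+\Delta_2 .
\end{equation}
Here $\Delta_1$ is the conditional relative entropy of $(\vr,\vg)$ given $(\vxi,\cT_b)$, and $\Delta_2$ is that of $M$ given $(\vxi,\cT_b,\vr,\vg)$.

\subsection{The Cost of the Observer's Statistics}

Given $(\vxi,\cT_b)$, the relative entropy between the two laws of $\vr$ in \eqref{eq:P} and \eqref{eq:Q} is
\[
\frac m2\Big(\frac V{\bar V_b}-1-\log\frac V{\bar V_b}\Big)\le Cm(V-\bar V_b)^2 .
\]
We have $\operatorname{tr}\Sigma_{\vz}\le n$ and $\det\Sigma_{\vz}=\sigma^2/V$. Given $\vr$ as well, the relative entropy between the two laws of $\vg$ is therefore at most
\[
\frac12\log\frac V{\sigma^2}+\frac{\norm{\vz}^2}{2n}\Big(\frac{\norm{\vr}}V-\sqrt{\frac m{\bar V_b}}\Big)^2 .
\]
Under $\PP$ we have $\norm{\vr}=\sqrt V\chi_m$, with $\chi_m$ a chi variable, and $\EE(\chi_m-\sqrt m)^2\le\EE(\chi_m^2-m)^2/m=2$. It follows that
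\[
\Delta_1\le C+Cm\,\EE_\PP(V-\bar V_b)^2.
\]
By (Q1), under $\QQ$ the difference $V-\bar V_b$ is an average of $n$ i.i.d.\ bounded and centered variables. Hoeffding's inequality gives $\EE_\QQ\exp(cn(V-\bar V_b)^2)\le2$. Then \eqref{eq:DV} gives $\EE_\PP(V-\bar V_b)^2\le C(1+D_b)/n$, and so
\begin{equation}\label{eq:Delta1}
\Delta_1\le C+C\epsilon D_b .
\end{equation}

\subsection{The Cost of the Learner's Memory}

Write $p_{\vz}$ for the law of a matrix with i.i.d.\ $\cN(0,\Sigma_{\vz})$ rows, the number of rows being clear from the context. Thus $p_0$ is the standard Gaussian law. The next lemma is proved in Appendix~\ref{app:lemma}. It says that a dip in a random direction cannot make a rare event much more likely.

\begin{lemma}\label{lem:small}
Let $\vz\in\R^n$ have independent entries, each supported in an interval of length at most $R$. Let $J\le\sigma^2n/R^2$, and let $F\subset\R^{J\times n}$ be a Borel set with $p_0(F)>0$. Then
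\[
\log\frac{\EE\,p_{\vz}(F)}{p_0(F)}\le\frac{\norm{\EE\vz}^2}{R^2}+\sqrt{\log\frac1{p_0(F)}} .
\]
\end{lemma}

Given $(\cT_b,\vr,\vg)$, the state $M$ is a function of $U$. It partitions the possible values of $U$ into at most $2^S$ cells. Let $E$ be the cell that contains $U$. This cell is determined by $\cT_{b+1}$, and
\[
\Delta_2=\EE_\PP\log\frac{p_{\vz}(E)}{p_0(E)} .
\]
The density of $p_{\vz}$ with respect to $p_0$ is at most $(V/\sigma^2)^{m/2}$. Hence $\Delta_2\le Cn$, and in particular every $D_b$ is finite. Since the conditional entropy of $M$ is at most $S\log2$, we also have
\begin{equation}\label{eq:cell}
\EE_\PP\log\frac1{p_0(E)}=\Delta_2+\EE_\PP\log\frac1{p_{\vz}(E)}\le Cn+S\log2\le CS .
\end{equation}

Let $q=\lfloor\sigma^2/(R^2\epsilon)\rfloor$, so that $q\ge2$ and $1/q\le C\epsilon$. Apply \eqref{eq:DV} conditionally on $\cT_{b+1}$, with the reference measure $\nu_{b+1}$ and the function $\vxi\mapsto q\log(p_{\vxi-\hx_b}(E)/p_0(E))$. The conditional relative entropy of $\vxi$ given $\cT_{b+1}$ is at most $D_{b+1}$. Thus
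\[
q\Delta_2\le D_{b+1}+\EE_\PP\log\int\Big(\frac{p_{\vxi'-\hx_b}(E)}{p_0(E)}\Big)^q\nu_{b+1}(\mathrm{d}\vxi').
\]
The $q$th power of the probability of $E$ is the probability of the product set $F=E^q$, which is a set of matrices with $q(m-1)\le\sigma^2n/R^2$ rows. By (Q2), under $\nu_{b+1}$ the vector $\vxi'-\hx_b$ has independent entries and mean $\hx_{b+1}-\hx_b$. Lemma~\ref{lem:small} therefore applies for each value of $\cT_{b+1}$. Together with Jensen's inequality and \eqref{eq:cell}, it yields
\[
q\Delta_2\le D_{b+1}+R^{-2}\,\EE_\PP\norm{\hx_{b+1}-\hx_b}^2+C\sqrt{qS}.
\]

It remains to bound the middle term. The partial derivatives of $\psi_\gamma(h)$ in $h$ and $\gamma$ are posterior covariances of bounded variables, so they are bounded. Also $s_b^2\le C\epsilon$, and \eqref{eq:P} gives $\EE_\PP\norm{\vg}^2\le n+m\le2n$. Consequently
\[
\EE_\PP\norm{\hx_{b+1}-\hx_b}^2\le C\big(s_b^2\,\EE_\PP\norm{\vg}^2+s_b^4n\big)\le C\epsilon n .
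\]
Dividing by $q$ and using $\sqrt{\epsilon S}=\epsilon^2n$, we obtain
\begin{equation}\label{eq:Delta2}
\Delta_2\le D_{b+1}/q+C\epsilon^2n .
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:KL}]
Insert \eqref{eq:Delta1} and \eqref{eq:Delta2} into \eqref{eq:chain}. Since $\epsilon^2n\ge1$ and $1/q\le\min\{1/2,C\epsilon\}$, this gives
\[
D_{b+1}\le(1+C\epsilon)D_b+C\epsilon^2n .
\]
Start from $D_0=0$ and iterate $\ell\le C/\epsilon$ times.
\end{IEEEproof}

\section{Optimal Regularizers: Proofs and Technical Details}\label{sec:reg}

The first three subsections complete the proof of Theorem~\ref{thm:opt}. The last one proves Theorem~\ref{thm:convex}.

\subsection{A Smooth Reference Filter}

Let $\Gamma=T/\sigma^2$ and $\delta'>0$. For each $\gamma_0\in[0,\Gamma]$ there is a smooth nondecreasing function $f_0$, with compactly supported derivative, such that
\[
\EE(f_0(H_{\gamma})-\xi)^2<\mmse(\gamma)+\delta'
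\]
at $\gamma=\gamma_0$. For $\gamma_0>0$ we truncate and smooth $\psi_{\gamma_0}$, and for $\gamma_0=0$ we take the constant $\EE\xi$. By continuity the inequality persists for $\gamma$ near $\gamma_0$.

Combine finitely many such functions with a smooth partition of unity in $\gamma$. The result is a function $f(h,\gamma)$ on $\R\times[0,\Gamma]$ that is nondecreasing in $h$, and bounded together with each of its derivatives. By convexity of the square,
\[
\mmse(\gamma)\le\mathcal{E}(\gamma):=\EE\big(f(H_\gamma,\gamma)-\xi\big)^2\le\mmse(\gamma)+\delta' .
\]
It\^o's formula and $\EE\xi^2<\infty$ show that $\mathcal{E}$ is continuously differentiable. Define
\[
\frac{\mathrm{d}\bar\gamma_t}{\mathrm{d}t}=\frac1{\bar V_t},\qquad\bar\gamma_0=0,\qquad\bar V_t=\sigma^2+\mathcal{E}(\bar\gamma_t),\qquad
\bar H_t=\int_0^t\frac{\xi\dd s+\sqrt{\bar V_s}\dd B_s}{\bar V_s}.
\]
The pair $(\xi,\bar H_t)$ has the law of $(\xi,H_{\bar\gamma_t})$. Moreover, $t-\delta'\Gamma\le\Theta(\bar\gamma_t)\le t$ for $t\le T$. By uniform continuity of $e^*$, we may fix $\delta'$ so that
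\begin{equation}\label{eq:ref}
\bar V_t-\sigma^2\le e^*(t)+\delta/3\qquad\text{for all }t\le T.
\end{equation}
From now on $f$ is fixed. The constants $C$ may depend on $(f,\pi,\sigma,T)$, but not on the parameters $\tau$ and $c$ introduced below.

\subsection{The Traveling Staircase}

Let $\tau\in(0,1/2)$ be the learning rate, and let $\cJ=[0,\tau^2]+\tau\mathbb Z$ be the set of risers. Choose a smooth nondecreasing function $\st$ with $\st(0)=0$, $\st(u+\tau)=\st(u)+\tau$, and $\st'=0$ outside $\cJ$. Then $\abs{\st(u)-u}\le\tau$. For a speed $c>0$, define
\begin{equation}\label{eq:F}
F(h,t)=\tau\bar V_t\,h+f\big(ct+\st(h-ct),\ \bar\gamma_t\big),\qquad\theta(h,t)=\frac\tau{\partial_hF(h,t)} .
\end{equation}
Since $f$ and $\st$ are nondecreasing, $\partial_hF\ge\tau\bar V_t$. Hence
\begin{equation}\label{eq:gain}
0<\theta(h,t)\le1/\bar V_t,\qquad\text{and}\qquad\theta(h,t)=1/\bar V_t\ \text{ whenever }h-ct\notin\cJ .
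\end{equation}
Let $G(\cdot,t)$ be the inverse of $F(\cdot,t)$. It is smooth, with Lipschitz constant at most $1/(\tau\sigma^2)$. Put $K=1+\max_{t\le T}\bar V_t$ and
\[
b_t(x,V)=\Big(\partial_tF+\tfrac12V\theta^2\,\partial_h^2F\Big)\big(G(x,t),t\big).
\]
For fixed $\tau$ and $c$, this function is continuous in $t$ and Lipschitz in $(x,V)\in\R\times[0,K]$, uniformly in $t$. So there is a unique solution of
\begin{equation}\label{eq:aux}
\mathrm{d}X_t=\big[\tau\xi+b_t(X_t,\widehat V_t)\big]\dd t+\tau\sqrt{\widehat V_t}\dd B_t,\qquad X_0=F(0,0),
\end{equation}
where $V_t=\sigma^2+\EE(X_t-\xi)^2$ and $\widehat V_t=\min\{V_t,K\}$.

Let $Z_t=G(X_t,t)$. We have $\partial_xG=1/\partial_hF$, $\partial_tG=-\partial_tF/\partial_hF$ and $\partial_x^2G=-\partial_h^2F/(\partial_hF)^3$. In It\^o's formula for $Z_t$, the drift $b_t$ cancels the terms coming from $\partial_tG$ and $\partial_x^2G$. What remains is
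\begin{equation}\label{eq:Z}
\mathrm{d}Z_t=\theta(Z_t,t)\Big(\xi\dd t+\sqrt{\widehat V_t}\dd B_t\Big),\qquad Z_0=0 .
\end{equation}

\begin{lemma}\label{lem:occ}
For each $\tau$ and all sufficiently large $c$, we have $\int_0^T\PP(Z_t-ct\in\cJ)\dd t\le3\tau T$.
\end{lemma}
\begin{IEEEproof}
Choose a smooth, nonnegative, $\tau$-periodic function $\chi$ that is at least $1$ on $\cJ$ and has mean $\bar\chi\le2\tau$. Let $\phi$ be a primitive of $\chi-\bar\chi$. Then $\phi$ is periodic and does not depend on $c$. Apply It\^o's formula to $\phi(Z_t-ct)$, using \eqref{eq:Z} and $\theta\le\sigma^{-2}$. This gives
\[
c\,\Big\lvert\EE\int_0^T\big(\chi(Z_t-ct)-\bar\chi\big)\dd t\Big\rvert\le2\norm{\phi}_\infty+T\Big(\frac{\norm{\phi'}_\infty\EE\abs{\xi}}{\sigma^2}+\frac{K\norm{\phi''}_\infty}{2\sigma^4}\Big).
\]
The right-hand side does not depend on $c$, and the claim follows.
\end{IEEEproof}

For each $\tau$, fix such a speed $c$.

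\begin{lemma}\label{lem:track}
As $\tau\to0$, we have $\sup_{t\le T}\abs{V_t-\bar V_t}\to0$.
\end{lemma}
\begin{IEEEproof}
Write $u_t=\abs{\sqrt{V_t}-\sqrt{\bar V_t}}$. From \eqref{eq:Z},
\[
Z_t-\bar H_t=\int_0^t\Big(\theta(Z_s,s)-\frac1{\bar V_s}\Big)\Big(\xi\dd s+\sqrt{\widehat V_s}\dd B_s\Big)+\int_0^t\frac{\sqrt{\widehat V_s}-\sqrt{\bar V_s}}{\bar V_s}\dd B_s .
\]
Use \eqref{eq:gain} in the first integral and $\bar V_s\le K$ in the second. We get
\[
\norm{Z_t-\bar H_t}_{L^2}^2\le C\varepsilon_\tau+C\int_0^tu_s^2\dd s,\qquad
\varepsilon_\tau=\EE\int_0^T(1+\xi^2)\,\mathbf 1\{Z_s-cs\in\cJ\}\dd s .
\]
Since $\xi^2$ is integrable, Lemma~\ref{lem:occ} shows that $\varepsilon_\tau\to0$. Next, the map $Y\mapsto(\sigma^2+\norm{Y-\xi}_{L^2}^2)^{1/2}$ is $1$-Lipschitz on $L^2$. With \eqref{eq:F} and $\norm{Z_t}_{L^2}\le C$, this gives
\[
u_t\le\norm{F(Z_t,t)-f(\bar H_t,\bar\gamma_t)}_{L^2}\le C\tau+C\norm{Z_t-\bar H_t}_{L^2}.
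\]
Gr\"onwall's inequality now yields $\sup_{t\le T}u_t^2\le C(\tau^2+\varepsilon_\tau)$.
\end{IEEEproof}

Fix $\tau$ so small that $\abs{V_t-\bar V_t}<\min\{1,\delta/3\}$ on $[0,T]$. Then $\widehat V_t=V_t$. Since $V_t$ is a deterministic function of time, we may define
\[
\varphi_t(x)=-\tau x-b_t(x,V_t).
\]
With this choice, \eqref{eq:aux} is exactly \eqref{eq:sde}. By \eqref{eq:ref}, its error satisfies $e_t\le e^*(t)+2\delta/3$ on $[0,T]$.

\subsection{Return to the Algorithm}

Freeze $\varphi_t$ on each interval of a partition of $[0,T]$. Call the frozen function $\varphi^\circ_t$ and the corresponding solution $X^\circ$. The Lipschitz constant does not increase, so Gr\"onwall's inequality gives
\[
\sup_{t\le T}\norm{X_t^\circ-X_t}_{L^2}^2\le C'\int_0^T\EE\big(\varphi_t^\circ(X_t)-\varphi_t(X_t)\big)^2\dd t,
\]
with $C'$ independent of the partition. The function $\varphi_t(x)$ is continuous in $t$ and grows at most linearly in $x$. By dominated convergence, the right-hand side tends to zero with the mesh. A fine enough partition therefore gives $e_t\le e^*(t)+\delta$.

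For finite $n$ we use \cite[Theorem 1, Propositions 1 and 5]{WML}, which state the following. Let $\tau$ be constant and $\varphi$ Lipschitz. Suppose the empirical measures of $(x_0^i,\xi^i)_{i\le n}$ converge weakly and have bounded fourth moments. Then the empirical measure at step $\lfloor nt\rfloor$ converges to the law of $(X_t,\xi)$, the MSE converges to $e_t$ in $L^1$, and the expected fourth moments remain bounded on bounded time intervals.

If $\EE\xi^4<\infty$, the hypotheses hold almost surely at time zero. At the end of each interval of the partition, the empirical measure converges in probability and its fourth moment is tight. We can therefore apply the result on the next interval, conditionally on the current state. After finitely many intervals this proves the last assertion of Theorem~\ref{thm:opt}.

\subsection{The Need for Nonconvexity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:convex}]
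Suppose first that $\pi$ is Gaussian. The posterior mean $Y_\gamma=\psi_\gamma(H_\gamma)$ then obeys the Kalman equation $\mathrm{d}Y_\gamma=\mmse(\gamma)(\mathrm{d}H_\gamma-Y_\gamma\dd\gamma)$. After the time change $\gamma=\gamma^*(t)$, this is \eqref{eq:filter} with $\varphi_t=0$, $\tau_t=e^*(t)/(\sigma^2+e^*(t))$ and $X_0=\EE\xi$. So $e^*$ is attained.

Conversely, suppose that a sequence of $L$-weakly convex schedules, indexed by $j$, has $e_T^j\to e^*(T)$. We will show that $\psi_\alpha$ is affine for some $\alpha>0$.

\emph{Step 1: The state converges to the posterior mean.} We use the notation of Section~\ref{sec:curve}. We have $\gamma_T^j\le\gamma^*(T)$ and $\mmse(\gamma_T^j)\le e_T^j$. As $\mmse$ is strictly decreasing, $\gamma^j_T\to\gamma^*(T)$. By \eqref{eq:budget}, $\int_0^{\gamma_T^j}d_j(u)\dd u\to0$.

Let $t_j(\gamma)$ be the inverse of $t\mapsto\gamma_t^j$, and let $Y^j_\gamma$ be the state at time $t_j(\gamma)$. By \eqref{eq:filter}, all these processes can be realized with the same $(\xi,H)$, in the form
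\[
\mathrm{d}Y^j_\gamma=k_j(Y^j_\gamma,\gamma)\dd\gamma+\theta_j(\gamma)\dd H_\gamma .
\]
Here $\theta_j\ge0$ is deterministic, and the difference quotients of $k_j(\cdot,\gamma)$ are at most $L\,t_j'(\gamma)$. For $\gamma<\gamma^*(T)$, equation \eqref{eq:budget} gives $t_j(\gamma)\to\Theta(\gamma)$. Along a subsequence, $Y_\gamma^j\to\psi_\gamma(H_\gamma)$ in $L^2$ for almost every such $\gamma$. Fix two of these values, $0<\alpha<\beta$, and put
\[
\Lambda_j=e^{L(t_j(\beta)-t_j(\alpha))}\ \longrightarrow\ \Lambda=e^{L(\Theta(\beta)-\Theta(\alpha))}.
\]

\emph{Step 2: Two comparison inequalities.} Let $w=(H_\gamma-H_\alpha)_{\alpha\le\gamma\le\beta}$. Let $\Psi_j(x,w)$ be the solution at $\beta$ that starts from $x$ at $\alpha$ and is driven by $w$. For $\kappa>0$ define
\[
w^\kappa_\gamma=w_\gamma+\kappa\,\frac{\gamma-\alpha}{\beta-\alpha},\qquad p_j=\frac\kappa{\beta-\alpha}\int_\alpha^\beta\theta_j(\gamma)\dd\gamma .
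\]
The noise is additive. The difference $D$ between the solutions for $(x,w^\kappa)$ and $(x',w)$ therefore solves a linear equation $D'=aD+\kappa\theta_j/(\beta-\alpha)$, where $a(\gamma)\le L\,t_j'(\gamma)$. Write $P(u,u')=\exp\int_u^{u'}a$, which is at most $\Lambda_j$ for $\alpha\le u\le u'\le\beta$. Then
\[
\Psi_j(x,w^\kappa)-\Psi_j(x',w)=P(\alpha,\beta)\Big[x-x'+\frac\kappa{\beta-\alpha}\int_\alpha^\beta\frac{\theta_j(u)}{P(\alpha,u)}\dd u\Big].
\]
The bounds $P(u,\beta)\le\Lambda_j$ and $P(\alpha,u)\le\Lambda_j$ give, respectively,
\begin{gather}
\Psi_j(x,w^\kappa)-\Psi_j(x,w)\le\Lambda_jp_j,\label{eq:c1}\\
\Psi_j(x',w)\le\Psi_j(x,w^\kappa)\quad\text{whenever }x'-x\le p_j/\Lambda_j.\label{eq:c2}
\end{gather}

\emph{Step 3: Passage to the limit.} Let $(\widetilde Y_\alpha^j,\widetilde H_\alpha)$ be a copy of $(Y^j_\alpha,H_\alpha)$ with the same $\xi$, conditionally independent of everything else given $\xi$. By Step 1, in probability,
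\[
\Psi_j(Y^j_\alpha,w)\to\psi_\beta(H_\alpha+w_\beta),\qquad
\Psi_j(\widetilde Y^j_\alpha,w)\to\psi_\beta(\widetilde H_\alpha+w_\beta).
\]
By the Cameron--Martin theorem, replacing $w$ with $w^\kappa$ is an equivalent change of measure that does not depend on $j$. Hence also
\[
\Psi_j(Y^j_\alpha,w^\kappa)\to\psi_\beta(H_\alpha+w_\beta+\kappa)
\]
in probability. Pass to a subsequence along which all these limits, and those of $Y^j_\alpha$ and $\widetilde Y^j_\alpha$, hold almost surely, and along which $p_j\to p\in[0,\infty]$.

The variable $H_\beta$ has a positive density, so \eqref{eq:c1} implies
\[
\psi_\beta(h+\kappa)-\psi_\beta(h)\le\Lambda p\qquad\text{for all }h.
\]
Now consider the event $\widetilde H_\alpha>H_\alpha+\kappa$. Since $\psi_\beta$ is strictly increasing, on this event $\Psi_j(\widetilde Y^j_\alpha,w)>\Psi_j(Y^j_\alpha,w^\kappa)$ for large $j$. By \eqref{eq:c2} we then have $\widetilde Y^j_\alpha-Y^j_\alpha>p_j/\Lambda_j$, and in the limit $\psi_\alpha(\widetilde H_\alpha)-\psi_\alpha(H_\alpha)\ge p/\Lambda$. The pair $(H_\alpha,\widetilde H_\alpha)$ has a positive density on $\R^2$, so by continuity
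\[
\psi_\alpha(h+\kappa)-\psi_\alpha(h)\ge p/\Lambda\qquad\text{for all }h.
\]
In particular $p<\infty$. Eliminating $p$ and letting $\kappa\to0$, we obtain
\[
\sup_h\psi_\beta'(h)\le\Lambda^2\inf_h\psi_\alpha'(h).
\]
Let $\beta\downarrow\alpha$ through admissible values. Then $\Lambda\to1$, and we conclude that $\psi_\alpha'$ is constant. Thus $\log\int e^{h\xi-\alpha\xi^2/2}\pi(\mathrm{d}\xi)$ is quadratic in $h$. It follows that $e^{-\alpha\xi^2/2}\pi(\mathrm{d}\xi)$ is a multiple of a Gaussian law, and hence that $\pi$ is Gaussian.
\end{IEEEproof}

\section{Conclusion}

The scaling limit of online regularized regression can be improved up to the curve $\sigma^2\gamma+2I(\gamma)=t$ and no further. The same curve bounds every one-pass algorithm with $o(n^2)$ bits, so in this range extra memory and unlimited computation bring no asymptotic gain. The regularizers that approach the curve are strongly nonconvex, as they must be for any non-Gaussian prior. They establish optimality and are not meant as a practical recommendation.

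Several questions remain open. Our memory bound relies on Gaussian measurements and noise, and we do not claim that the exponent $1/6$ in \eqref{eq:main} is sharp. We do not know whether time-independent regularizers of unbounded nonconvexity can approach the curve. Finally, we have not treated the PCA model of \cite{WML}. There the covariance has a spike in place of a dip, and Lemma~\ref{lem:small} does not apply.

\appendices

\section{A Useful Lemma on Rare Events}\label{app:lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:small}]
Put $\vzeta=\vz/(\sigma\sqrt n)$. The density of the mixture $\EE\,p_{\vz}$ with respect to $p_0$ is
\[
\mathcal{L}(U)=\EE\Big[(1+\norm{\vzeta}^2)^{J/2}\,e^{-\norm{U\vzeta}^2/2}\Big].
\]
Let $k\ge1$ be an integer, and let $\vz_1,\ldots,\vz_k$ be independent copies of $\vz$. Integrating over the $J$ Gaussian rows gives
\[
\int\mathcal{L}^k\dd p_0=\EE\Bigg[\frac{\prod_{j\le k}(1+\norm{\vzeta_j}^2)}{\det\big(I_n+\sum_{j\le k}\vzeta_j\vzeta_j^T\big)}\Bigg]^{J/2},
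\]
where the power is taken inside the expectation.

Let $\Pi_j$ be the orthogonal projection onto the span of $\vz_1,\ldots,\vz_{j-1}$. Adding the term $\vzeta_j\vzeta_j^T$ multiplies the determinant by
\[
1+\vzeta_j^T\Big(I_n+\sum_{i<j}\vzeta_i\vzeta_i^T\Big)^{-1}\vzeta_j\ \ge\ 1+\norm{\vzeta_j}^2-\norm{\Pi_j\vzeta_j}^2 .
\]
The ratio in brackets is therefore at most $\prod_j(1+\norm{\Pi_j\vzeta_j}^2)$. Since $J\le\sigma^2n/R^2$, we get
\[
\int\mathcal{L}^k\dd p_0\le\EE\exp\Big(\sum_{j\le k}\frac{\norm{\Pi_j\vz_j}^2}{2R^2}\Big)
\le e^{k\norm{\EE\vz}^2/R^2}\,\EE\exp\Big(\sum_{j\le k}\frac{\norm{\Pi_j(\vz_j-\EE\vz)}^2}{R^2}\Big).
\]
Let $\Pi$ be a fixed orthogonal projection and $\boldsymbol{u}$ an independent standard Gaussian vector. Hoeffding's lemma gives
\[
\EE\,e^{\norm{\Pi(\vz-\EE\vz)}^2/R^2}=\EE\,e^{\sqrt2\,(\Pi\boldsymbol{u})^T(\vz-\EE\vz)/R}\le\EE\,e^{\norm{\Pi\boldsymbol{u}}^2/4}=2^{\operatorname{rank}(\Pi)/2}.
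\]
We apply this to $\vz_k,\vz_{k-1},\ldots,\vz_1$ in turn, using $\operatorname{rank}(\Pi_j)\le j-1$. The result is
\[
\frac1k\log\int\mathcal{L}^k\dd p_0\le\frac{\norm{\EE\vz}^2}{R^2}+\frac{k-1}4 .
\]
Write $p_0(F)=e^{-s}$. By H\"older's inequality, $\EE\,p_{\vz}(F)=\int_F\mathcal{L}\dd p_0\le\big(\int\mathcal{L}^k\dd p_0\big)^{1/k}p_0(F)^{1-1/k}$. Hence
\[
\log\frac{\EE\,p_{\vz}(F)}{p_0(F)}\le\frac{\norm{\EE\vz}^2}{R^2}+\frac{k-1}4+\frac sk .
\]
For $k=\lfloor2\sqrt s\rfloor+1$, each of the last two terms is at most $\sqrt s/2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:mem}(b)}\label{app:unbounded}

We may assume that $S\ge n$. If $\pi$ is supported in $[-R/2,R/2]$, clipping the output to this interval does not increase the error. The claim then follows from part (a), applied to the clipped squared error divided by $R^2$.

For a general prior, take $R$ large. Let $p_R=\pi([-R/2,R/2])$, and let $\pi_R$ be $\pi$ conditioned on this interval. Denote the quantities associated with $\pi_R$ by $\psi^R_\gamma$, $\mmse_R$ and $e_R^*$.

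Condition on the positions and values of the entries of $\vxi$ that lie outside the interval. The remaining $n'$ entries are i.i.d.\ with law $\pi_R$, and $n'/n\to p_R$ in probability. A sample of \eqref{eq:model} in dimension $n'$ can be converted into a sample of the conditioned problem. To do so, multiply the response by $\sqrt{n'/n}$, draw the missing Gaussian covariates, add their known contribution, and add independent Gaussian noise of variance $\sigma^2(1-n'/n)$. This uses only the seed, so the given learner induces an $S$-bit learner in dimension $n'$. The bounded case yields
\[
\liminf_{n\to\infty}\tfrac1n\EE\norm{\vx-\vxi}^2\ge p_R\,e_R^*(t/p_R).
\]

It remains to let $R\to\infty$. With $\xi\sim\pi$, the optimality of $\psi^R_\gamma$ for the prior $\pi_R$ gives
\[
p_R\mmse_R(\gamma)=\EE\big[(\psi_\gamma^R(H_\gamma)-\xi)^2\,\mathbf 1\{\abs{\xi}\le R/2\}\big]\le\mmse(\gamma).
\]
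Since $\psi^R_\gamma(H_\gamma)\to\psi_\gamma(H_\gamma)$ almost surely, Fatou's lemma shows that $\mmse_R\to\mmse$ pointwise. These functions are monotone and the limit is continuous, so the convergence is locally uniform. By \eqref{eq:curve}, $p_R\,e_R^*(t/p_R)\to e^*(t)$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{WML} C.~Wang, J.~Mattingly, and Y.~M. Lu, ``Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA,'' arXiv:1712.04332, 2017.

\bibitem{CD} R.~Carmona and F.~Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

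\bibitem{BGJ} G.~Ben~Arous, R.~Gheissari, and A.~Jagannath, ``High-dimensional limit theorems for SGD: Effective dynamics and critical scaling,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{CWP} E.~Collins-Woodfin and E.~Paquette, ``High-dimensional limit of one-pass SGD on least squares,'' arXiv:2304.06847, 2023.

\bibitem{GJ} R.~Gheissari and A.~Jagannath, ``Universality of high-dimensional scaling limits of stochastic gradient descent,'' arXiv:2512.13634, 2025.

\bibitem{FW} Z.~Fan and L.~Wang, ``High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models,'' arXiv:2601.21093, 2026.

\bibitem{KC} O.~Kinouchi and N.~Caticha, ``Optimal generalization in perceptrons,'' \emph{J. Phys. A}, vol.~25, 1992.

\bibitem{SR} D.~Saad and M.~Rattray, ``Globally optimal parameters for on-line learning in multilayer neural networks,'' \emph{Phys. Rev. Lett.}, vol.~79, 1997.

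\bibitem{Opper} M.~Opper, ``A Bayesian approach to on-line learning,'' in \emph{On-Line Learning in Neural Networks}, D.~Saad, Ed. Cambridge Univ. Press, 1998.

\bibitem{RKI} P.~V. Rossi, Y.~Kabashima, and J.~Inoue, ``Bayesian online compressed sensing,'' \emph{Phys. Rev. E}, vol.~94, 2016.

\bibitem{MKTZ} A.~Manoel, F.~Krzakala, E.~W. Tramel, and L.~Zdeborov\'a, ``Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing,'' in \emph{Proc. Allerton Conf.}, 2017.

\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.

\bibitem{CM} M.~Celentano and A.~Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{Raz} R.~Raz, ``Fast learning requires good memory: A time-space lower bound for parity learning,'' in \emph{Proc. FOCS}, 2016.

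\bibitem{SD} J.~Steinhardt and J.~Duchi, ``Minimax rates for memory-bounded sparse linear regression,'' in \emph{Proc. COLT}, 2015.

\bibitem{DH} R.~Dudeja and D.~Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' \emph{Ann. Statist.}, vol.~52, 2024.

\bibitem{SSV} V.~Sharan, A.~Sidford, and G.~Valiant, ``Memory-sample tradeoffs for linear regression with small error,'' in \emph{Proc. STOC}, 2019.

\bibitem{OAI} OpenAI, ``Memory and precision in noiseless Gaussian regression,'' preprint, github.com/openai/math, Sep. 2026.

\bibitem{Bolt} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, 2014.

\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

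\end{thebibliography}

\end{document}
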